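# The worst-case cost of quantile level selection for disease classification with close distributions: one level versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

A long recording, such as an electrocardiogram, can be classified from its sample quantile at a level selected from training subjects. This paper determines the cost of that selection. We assume independent continuous measurements, two equal training groups of fixed size and long recordings. The two distributions are close, and their separation is measured at levels bounded away from 0 and 1. We obtain exact worst-case exponents of the misclassification probability. The best procedure that keeps one selected quantile per variable needs five times as many training subjects as a procedure that is told the optimal level. A rank procedure that keeps two quantiles in total removes this cost, and no procedure using the whole recording has a better worst-case exponent. We also show that, for fixed regular distributions whose quantile functions cross, selection based on kernel standard errors has error exponent zero.

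**Keywords:** Optimal quantile level, disease classification, biomarker selection, error exponent, aggregation

## 1 Introduction

Modern monitoring devices record thousands of heartbeats from each person, while the number of people with a confirmed diagnosis often remains small. A diagnostic procedure must then learn from a few long recordings how to summarize the next one.

Zhou et al. [1] proposed summarizing each variable by one sample quantile. With $N$ training measurements in each group, its level maximizes

$$
\frac{\sqrt N\,|\hat\theta_{X\tau}-\hat\theta_{Y\tau}|}{\sqrt{\tau(1-\tau)\{\hat f_X(\hat\theta_{X\tau})^{-2}+\hat f_Y(\hat\theta_{Y\tau})^{-2}\}}},\tag{1}
$$

where $\hat\theta_{X\tau},\hat\theta_{Y\tau}$ are the healthy and diseased sample quantiles and $\hat f_X,\hat f_Y$ are kernel density estimates. Their main simulation keeps ten training subjects per group and lets all recordings grow longer. In this design the training noise never becomes negligible relative to the noise in the new recording, so some misdiagnoses are caused by selecting the wrong level. We ask how much accuracy is lost in this way, and whether the loss can be avoided without giving up a very short summary.

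Several lines of research are related. Hennig and Viroli [2] selected the level of a quantile classifier by training error and proved consistency. Miller and Siegmund [3] studied the selection of a cut point for testing. Gutman [4] and Zhou, Tan and Motani [5] obtained error exponents for classification from training sequences on finite alphabets, using the full empirical distribution of the test sequence. In regression, Audibert [6] and Gaïffas and Lecué [7] showed that combining two predictors attains rates that selecting one cannot. We borrow this idea. Our criterion is a two-point version of the Q-aggregation criterion [8], and midpoints of two predictors also appear in [9,10]. Liang et al. [11] proved the key geometric inequality for Audibert's method with constant $1/18$. An exact exponent for every number of subjects calls for the constant $1/3$, which we attain and show to be best possible. To our knowledge, neither the exact cost of selecting a level nor its removal by a second level has been established before.

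Section 2 introduces the procedures and states the results. Section 3 compares the exponents numerically, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 The one-level and two-level selection procedures

Suppose each group has $n\ge1$ training subjects, each subject has $l$ beats, and $p$ variables are measured on each beat. With $N=nl$, we observe independent vectors

$$
X_1,\dots,X_N\sim P_X,\qquad Y_1,\dots,Y_N\sim P_Y,\qquad Z_1,\dots,Z_l .
$$

The $Z_i$ come from a new subject and all follow $P_X$ (healthy) or all follow $P_Y$ (diseased). The marginal distribution functions $F_{Xj},F_{Yj}$ are continuous. For a classification rule, $\mathrm{err}$ denotes the larger of its two misclassification probabilities, computed over both the training data and the new recording.

A *marker* $a=(j,\tau)$ consists of a variable and a level. Fix $\eta\in(0,1/2)$ and put $T=[\eta,1-\eta]$ and $F_j=(F_{Xj}+F_{Yj})/2$. Define

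$$
A_a=\{x:F_j(x_j)\le\tau\},\qquad \delta_a=P_X(A_a)-P_Y(A_a),\qquad \sigma_a=\sqrt{\tau(1-\tau)} .
$$

The separation achieved by the best marker is

$$
\Delta=\max_{j\le p,\ \tau\in T}|\delta_a|/\sigma_a .
$$

For smooth, close distributions, the population version of (1) is $\sqrt{N/2}\,|\delta_a|/\sigma_a$ to first order. Thus $\Delta$ expresses the target of [1] without densities.

We call $(P_X,P_Y)$ *$\gamma$-close* if, for all markers with levels in $T'=[\eta/2,1-\eta/2]$,

$$
|\delta_{(j,\tau)}-\delta_{(j,\tau')}|\le\gamma|\tau-\tau'|,\qquad |P_X(A_a\cap A_b)-P_Y(A_a\cap A_b)|\le\gamma .\tag{2}
$$

It suffices that the joint densities satisfy $|f_X-f_Y|\le\gamma(f_X+f_Y)/2$. The variables within a beat may be dependent. Let $\mathcal P_l$ be the class of $\gamma_l$-close pairs with $\Delta\ge d_l$. We keep $n$ and $\eta$ fixed, allow $p$ to depend on $l$, and assume that as $l\to\infty$,

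$$
\gamma_l\to0,\qquad d_l/\gamma_l\to0,\qquad ld_l^2/\log(2p)\to\infty .\tag{3}
$$

A *single-level rule* uses the training data to choose one order statistic of each variable. It then classifies by an arbitrary, possibly randomized, function of the training data and these $p$ order statistics of the new subject. This covers the method of [1] with any of its downstream classifiers.

We now define two specific rules. Let $\hat P_X,\hat P_Y$ be the empirical training distributions, and let $\hat P$ be their average, with marginals $\hat F_j$. For a marker whose level is a multiple of $1/(2N)$ in $T$, put $\hat\theta_a=\hat F_j^{-1}(\tau)$ and $\hat A_a=\{x:x_j\le\hat\theta_a\}$. For $a=(j,\tau)$ and $b=(j',\tau')$, put

$$
\hat\delta_a=\hat P_X(\hat A_a)-\hat P_Y(\hat A_a),\qquad \hat C_{ab}=\hat P(\hat A_a\cap\hat A_b)-\tau\tau' .
$$

Such a marker is a *candidate* if $\hat\delta_a\neq0$. Let $\hat\theta_{Za}$ be the $\lceil l\tau\rceil$th smallest value of variable $j$ for the new subject. Its score is

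$$
R_a=\{\hat F_j(\hat\theta_{Za})-\tau\}/\hat\delta_a .
$$

At an informative marker, the score is near $-1/2$ for a healthy subject and near $1/2$ for a diseased subject.

**Rule 1.** Choose a candidate $\hat a$ maximizing $|\hat\delta_a|/\sigma_a$. Diagnose disease if $R_{\hat a}>0$.

**Rule 2.** Choose candidates $\hat a,\hat b$, possibly equal, minimizing

$$
\frac{\hat C_{aa}}{\hat\delta_a^2}+\frac{\hat C_{ab}}{\hat\delta_a\hat\delta_b}+\frac{\hat C_{bb}}{\hat\delta_b^2}.\tag{4}
$$

Diagnose disease if $R_{\hat a}+R_{\hat b}>0$.

Ties, and the case of no candidates, are resolved arbitrarily. The results are stated in terms of

$$
E(c)=\frac{n}{8n+4c}.
$$

**Theorem 1.** *Assume (3).*

*(a) Every sequence of single-level rules satisfies*
$$\sup_{\mathcal P_l}\mathrm{err}\ge\exp[-\{E(5)+o(1)\}\,ld_l^2].$$

*(b) Uniformly over $\mathcal P_l$, Rule 1 satisfies*
$$\mathrm{err}\le\exp[-\{E(5)-o(1)\}\,l\Delta^2].$$

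**Theorem 2.** *Assume (3).*

*(a) Every sequence of rules satisfies*
$$\sup_{\mathcal P_l}\mathrm{err}\ge\exp[-\{E(1)+o(1)\}\,ld_l^2].$$
*This holds even if the rules use the whole recording and are told the function $a\mapsto\delta_a$, and hence the best marker.*

*(b) Uniformly over $\mathcal P_l$, Rule 2 satisfies*
$$\mathrm{err}\le\exp[-\{E(1)-o(1)\}\,l\Delta^2].$$

Since $E(c)$ depends only on $n/c$, the best single-level rule with $5n$ subjects per group has exactly the worst-case exponent of Rule 2 with $n$ subjects per group. Once two quantiles are kept, neither more quantiles nor knowledge of the best marker improves that exponent. Neither rule needs to know $d_l$ or $\gamma_l$.

The factor five arises from distributions that cross. A smaller cost remains when the disease is known to shift the measurements in one direction.

**Theorem 3.** *Assume (3) and $p=1$. Restrict $\mathcal P_l$ to pairs with $F_X\ge F_Y$, and restrict Rule 1 to candidates with $\hat\delta_a>0$. Then both parts of Theorem 1 hold with $5$ replaced by $3-2\eta/(1-\eta)$.*

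All three constants have the form $c=3-2\rho$. Here $\rho$ is the correlation between the selected marker and the best marker, each oriented toward disease. A known level gives $\rho=1$. Under stochastic ordering, the worst selection is at the opposite end of $T$, where $\rho=\eta/(1-\eta)$. Near a crossing, neighbouring levels have opposite orientations and $\rho$ approaches $-1$.

The next result explains why our rules use ranks in place of (1). By the *kernel rule* we mean the rule that maximizes (1) over multiples of $1/N$ in $T$ and assigns the new subject to the group with the nearer sample quantile. Its kernel is a probability density of bounded variation. Its bandwidth satisfies $h\to0$ and $Nh^2\to\infty$, which includes the choice $h=N^{-1/7}$ in [1].

**Theorem 4.** *Fix $p$ and a pair $(P_X,P_Y)$ with $\Delta>0$, not necessarily close.*

*(a) Rules 1 and 2 satisfy $\limsup_{l\to\infty} l^{-1}\log\mathrm{err}<0$.*

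*(b) Suppose $p=1$, the densities are positive and uniformly continuous on $\mathbb R$, and the two population quantiles agree at some level in $(\eta,1-\eta)$. Then the kernel rule satisfies $l^{-1}\log\mathrm{err}\to0$.*

Part (b) applies to the normal versus $t$ comparisons in [1]. A small accidental cluster of training measurements can make the estimated standard error very small at an almost useless level.

**Remark 1.** An exhaustive search in (4) is unnecessary. One may start with two copies of the marker chosen by Rule 1 and replace one marker at a time until (4) cannot be decreased. The proofs use only the comparisons that this search guarantees.

## 3 Numerical comparison

In regime (3), the optimal worst-case error $\alpha$ and the recording length are related to first order by

$$
l\sim\Big(1+\frac{c}{2n}\Big)\frac{8\log(1/\alpha)}{d_l^2}.
$$

Table 1 evaluates the first factor. Its entries come from the theorems and are not simulation results.

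**Table 1.** Relative recording length $1+c/(2n)$ for a given worst-case error.

| Procedure | $n=1$ | $n=2$ | $n=5$ | $n=10$ |
|---|---|---|---|---|
| Best single-level rule | 3.50 | 2.25 | 1.50 | 1.25 |
| Best single-level rule, ordered case, $\eta=0.01$ | 2.49 | 1.74 | 1.30 | 1.15 |
| Rule 2 | 1.50 | 1.25 | 1.10 | 1.05 |
| Whole recording, best marker known | 1.50 | 1.25 | 1.10 | 1.05 |

With ten subjects per group, a single-level rule needs recordings about 19% longer than Rule 2. At equal recording length, it needs fifty subjects per group.

## 4 Discussion

Keeping one quantile per variable forces a choice between levels that the training data cannot reliably rank. Rule 2 averages two such markers, and the cross term in (4) favours pairs whose errors offset each other. In the worst case, this gain pays for the whole search over variables and levels.

Theorems 1–3 concern first-order exponents for close distributions. They do not say that Rule 2 is best at every pair or at every recording length. We have also assumed independent beats, no subject effects and equal group sizes. Exact exponents for distant distributions, for levels tending to 0 or 1, and for correlated beats are not determined here.

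## Appendix A. Proofs of the upper bounds

**Lemma 1.** *Let $\mathcal V$ be a finite set in a real vector space with a positive semidefinite inner product. Let $(v_1,v_2)$ minimize $J(v,v')=\|v\|^2+\langle v,v'\rangle+\|v'\|^2$ over $\mathcal V^2$, and put $m=(v_1+v_2)/2$. Then for every $v\in\mathcal V$,*

$$
\|m\|^2+\tfrac13\|m-v\|^2\le\|v\|^2,\qquad \max(\|v_1\|,\|v_2\|)\le2\|v\| .
$$

*No choice of $m$ on a line through two points of $\mathcal V$ guarantees a constant larger than $1/3$.*

*Proof.* Adding $J(v,v_2)\ge J(v_1,v_2)$ and $J(v_1,v)\ge J(v_1,v_2)$ gives
$$2\|v\|^2+2\langle v,m\rangle\ge4\|m\|^2,$$
which rearranges to the first inequality. The second follows from $\frac34\|v_i\|^2\le J(v_1,v_2)\le J(v,v)=3\|v\|^2$.

For sharpness, take three orthonormal vectors. A point $m$ on the line through two of them has $\|m\|^2\ge1/2$, and its squared distance from the third is at least $3/2$. ∎

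We prove part (b) of Theorems 1–3 together, with $c$ denoting the relevant constant. It suffices to consider an arbitrary sequence of pairs in $\mathcal P_l$. Put $L=l\Delta^2$. Then $\Delta\to0$, $\log(2p)=o(L)$ and $1/l=o(\Delta)$.

The rules depend only on ranks, so we transform variable $j$ by $F_j$. The marginals become
$$F_{Xj}(t)=t+\delta_{(j,t)}/2,\qquad F_{Yj}(t)=t-\delta_{(j,t)}/2,$$
both with densities at most 2. We treat a healthy subject and count a total score of zero as an error. The diseased case follows by exchanging $X$ and $Y$.

Fix a small $\varepsilon>0$ and take $l$ large. Constants in $O(\cdot)$ depend only on $n$ and $\eta$, and those in $O_\varepsilon(\cdot)$ also on $\varepsilon$.

**Step 1: a regular event.** Let $\xi_X(a)$ be the empirical frequency of $A_a$ in the $X$ sample minus its expectation. Define $\xi_Y$ and $\xi_Z$ likewise. There is $\kappa\in(0,\varepsilon)$, not depending on $l$, such that the following hold outside an event of probability at most $\exp(-L)$.

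1. Each of the three processes satisfies $|\xi(a)|\le\Delta$ for all $a$.
2. Each satisfies $|\xi(j,t)-\xi(j,t')|\le\varepsilon\Delta$ whenever $|t-t'|\le\kappa$.
3. For levels in $T'$, $\hat P(A_a\cap A_b)$ is within $\varepsilon$ of both $P_X(A_a\cap A_b)$ and $P_Y(A_a\cap A_b)$.

To see this, let $U_k$ be the empirical distribution function of $k$ independent uniform variables. We use the Dvoretzky–Kiefer–Wolfowitz inequality [12],
$$\Pr\{\sup_t|U_k(t)-t|>x\}\le2\exp(-2kx^2),$$
and the oscillation bound [13, Inequality 14.2.1]: for an absolute constant $C_0$ and $0<x\le y\le1/2$,

$$
\Pr\Big\{\sup_{|t-t'|\le y}|U_k(t)-U_k(t')-(t-t')|\ge x\Big\}\le\frac{C_0}{y}\exp\Big(-\frac{kx^2}{C_0y}\Big).
$$

The first bounds the failure probability of property 1 by $6p\exp(-2L)$. The second, with $y=2\kappa$, $x=\varepsilon\Delta$ and $\kappa$ small, gives $O_\varepsilon(p)\exp(-2L)$ for property 2. Property 3 follows from (2), Hoeffding's inequality on a finite grid of levels, and monotonicity. It fails with probability $O_\varepsilon(p^2)\exp(-c_\varepsilon l)$ for some $c_\varepsilon>0$. Since $\log(2p)=o(L)$ and $L=o(l)$, the claim follows. We work on this event from now on.

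**Step 2: linearization.** Property 1 gives $|\hat\theta_a-\tau|\le\Delta$. By (2), $F_{Xj}$ has slope at least $1/2$ on $T'$. Also $|F_{Xj}(\tau)-\tau|\le\Delta/4$ on $T$, so $|\hat\theta_{Za}-\tau|\le3\Delta$.

Now use property 2, condition (2) and the identity $\hat F_j=\hat F_{Xj}-(\hat F_{Xj}-\hat F_{Yj})/2$. Since the new subject's empirical distribution function equals $\tau+O(1/l)$ at $\hat\theta_{Za}$, we obtain, uniformly in $a$,

$$
\hat\delta_a=\delta_a+\xi_X(a)-\xi_Y(a)+O(\varepsilon\Delta),\tag{5}
$$

$$
\hat F_j(\hat\theta_{Za})-\tau=\xi_X(a)-\xi_Z(a)-\hat\delta_a/2+O(\varepsilon\Delta).\tag{6}
$$

**Step 3: an error forces a deviation.** Consider formal linear combinations of symbols $[a]$, with inner product $\langle[a],[b]\rangle=\hat C_{ab}$. This is positive semidefinite because $\hat C$ is a covariance matrix. Extend the processes $\xi$ linearly, and put $v_a=[a]/\hat\delta_a$. Then Rule 1 minimizes $\|v_a\|$ and Rule 2 minimizes $J(v_a,v_b)$.

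Choose a nonrandom marker $a_*$ on the grid of levels with $|\delta_{a_*}|/\sigma_{a_*}\ge(1-\varepsilon)\Delta$. This is possible because $1/l=o(\Delta)$. Let $\varsigma$ be the sign of $\delta_{a_*}$, and put
$$u=\varsigma[a_*]/\sigma_{a_*},\qquad \hat\Delta=\varsigma\hat\delta_{a_*}/\sigma_{a_*}.$$
Then $\|u\|=1$.

If $\hat\Delta\le0$, put $w=0$. Otherwise $a_*$ is a candidate and $\hat\Delta v_{a_*}=u$. In that case put $w=\hat\Delta(v_{\hat a}+v_{\hat b})/2$, with $\hat b=\hat a$ for Rule 1. The definition of Rule 1, or Lemma 1 for Rule 2, gives $\|\hat\Delta v_{\hat a}\|,\|\hat\Delta v_{\hat b}\|\le2$. Hence $\hat\Delta/\hat\delta_{\hat a}$ and $\hat\Delta/\hat\delta_{\hat b}$ are $O(1)$.

By (6), an error implies $\xi_X(w)-\xi_Z(w)\ge\hat\Delta/2-O(\varepsilon\Delta)$. This inequality is trivial when $\hat\Delta\le0$. Substituting (5) for $\hat\Delta$ gives

$$
S(w):=\xi_X(w-u/2)+\xi_Y(u/2)-\xi_Z(w)\ge\{1/2-O(\varepsilon)\}\Delta .\tag{7}
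$$

**Step 4: the variance.** Define

$$
V(w)=\|w\|^2+\frac{\|w-u/2\|^2+\|u/2\|^2}{n}=\|w\|^2+\frac{\|w\|^2+\|w-u\|^2}{2n}.
$$

We claim that $V(w)\le1+c/(2n)$. This is clear if $w=0$. Otherwise there are three cases.

- For Rule 1, $\|w\|\le1$ and $\|w-u\|\le2$, which gives $c=5$.
- In the ordered case, $\lambda=\|w\|\le1$ and the markers in $w$ and $u$ have the same orientation. Since $\hat C_{ab}=\min(\tau,\tau')-\tau\tau'$, we have $\langle w,u\rangle\ge\lambda\rho$ with $\rho=\eta/(1-\eta)$. Thus $V(w)\le\lambda^2+(2\lambda^2-2\lambda\rho+1)/(2n)$. This convex function on $[0,1]$ is largest at $\lambda=1$, which gives $c=3-2\rho$.
- For Rule 2, Lemma 1 gives $\|w\|^2+\|w-u\|^2/3\le1$. Since $2n+1\ge3$,
$$
V(w)=\Big(1+\frac1{2n}\Big)\Big(\|w\|^2+\frac{\|w-u\|^2}{2n+1}\Big)\le1+\frac1{2n}.
$$

**Step 5: a union bound.** Round the levels in $w$ to a fixed $\kappa$-net of $T$, and its coefficients to multiples of $\varepsilon$. The result $w'$ lies in a nonrandom set of size $O_\varepsilon(p^2)$. By properties 1 and 2, it still satisfies (7).

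For each fixed $w'$, the statistic $S(w')$ is a sum of independent centred terms of size $O(1/l)$. Write its variance as $V_0(w')/l$. By property 3, the rounded vector satisfies
$$V_0(w')\le V(w)+O(\varepsilon)\le1+c/(2n)+O(\varepsilon).$$
Apply Bernstein's inequality to each fixed $w'$ obeying this last bound. Since $\Delta\to0$,

$$
\mathrm{err}\le\exp(-L)+O_\varepsilon(p^2)\exp\Big[-\frac{\{1-O(\varepsilon)\}L}{8\{1+c/(2n)\}}\Big].
$$

Letting $l\to\infty$ and then $\varepsilon\to0$ proves the three upper bounds. ∎

## Appendix B. Proofs of the lower bounds

Take variables $2,\dots,p$ to be independent uniform noise in both groups. They act only as randomization, so we may assume $p=1$. Write $d=d_l$.

If $\Lambda$ is the log likelihood ratio of $\mathbb P$ to a reference law $\mathbb P_0$ for the data used by a rule, then any event $B$ determined by those data satisfies

$$
\mathbb P(B)\ge\exp(-x)\,\mathbb P_0(B,\ \Lambda\ge-x).\tag{8}
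$$

### Proof of Theorem 2(a)

Use the Laplace densities $\frac12\exp(-|x-\mu|)$, and choose $s\sim d$ with $2\{1-\exp(-s/2)\}=d$. All pairs with locations $(\mu,\mu+s)$ have the same function $\delta_a$. They are $s$-close, and level $1/2$ shows that $\Delta\ge d$. Hence they belong to $\mathcal P_l$ for large $l$.

Under $\mathbb P_0$, let $X,Y,Z$ have locations $-s/2,\ s/2,\ 0$. One diagnosis has probability at least $1/2$. Suppose it is "diseased"; the other case is the mirror image. Put $t=s/(4n+2)$. Under $\mathbb P$, let $X$ and $Z$ have location $-s/2+t$, and let $Y$ have location $s/2+t$. The diagnosis is then wrong.

For a shift $y\to0$, the log likelihood ratio of one observation is bounded in absolute value by $|y|$ and has mean $-y^2/2+O(|y|^3)$. Therefore

$$
\Lambda=-\tfrac l2\{2nt^2+(s/2-t)^2\}+o_{\mathbb P_0}(ls^2)=-\{E(1)+o_{\mathbb P_0}(1)\}ld^2 .
$$

Now apply (8). ∎

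### Proof of part (a) of Theorems 1 and 3

**Step 1: two competing levels.** In $L^2(0,1)$, put
$$\psi_\tau(x)=\frac{1\{x\le\tau\}-\tau}{\sqrt{\tau(1-\tau)}}.$$
These are unit vectors, and $\langle\psi_\tau,\psi_{\tau'}\rangle=\sqrt{\tau(1-\tau')/\{\tau'(1-\tau)\}}$ for $\tau\le\tau'$. For a bounded function $g$ with integral zero, write
$$g[\tau]=\langle g,\psi_\tau\rangle=\frac{\int_0^\tau g}{\sqrt{\tau(1-\tau)}}.$$
This function of $\tau$ extends continuously to $[0,1]$.

Fix $\tau_1\in[\eta,1/2)$ and $\varsigma\in\{-1,1\}$. Put

$$
e=\psi_{\tau_1},\qquad u=\varsigma\psi_{1-\tau_1},\qquad \rho=\langle e,u\rangle=\frac{\varsigma\tau_1}{1-\tau_1},\qquad c=3-2\rho .
$$

Let $\chi(\tau)=1$ if $\varsigma=1$, and $\chi(\tau)=(1/2-\tau)/(1/2-\tau_1)$ if $\varsigma=-1$. Define $g$ by $g[1-\tau]=\varsigma g[\tau]$ and

$$
g[\tau]=\begin{cases}(2n+2-\rho)\,e[\tau],&0<\tau\le\tau_1,\\ \chi(\tau)\{2n+2e[\tau]-u[\tau]\},&\tau_1\le\tau\le1/2 .\end{cases}
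$$

The function $\sqrt{\tau(1-\tau)}\,g[\tau]$ is Lipschitz and vanishes at 0 and 1. Its derivative $g$ is therefore bounded and has integral zero.

For $\tau\le1/2$ we have $|u[\tau]|\le e[\tau]\le1$, and for $\tau\le\tau_1$ we have $u[\tau]=\rho e[\tau]$. Hence $0\le g[\tau]\le2n+2e[\tau]-u[\tau]$ on $(0,1/2]$. It follows that $q=g+u-e$ satisfies

$$
-2\le q[\tau]\le2n+e[\tau]\quad(\tau\le1/2),\qquad \langle q,u\rangle=2n+c .\tag{9}
$$

For $\tau\le1/2$, put $b(\tau)=1$ if $q[\tau]>2n$, and $b(\tau)=0$ otherwise. Since $n\ge1$, (9) gives

$$
|q[\tau]-b(\tau)e[\tau]|\le2n .\tag{10}
$$

**Step 2: the alternatives.** For $\beta\in\{-1,0,1\}$ and small $s>0$, consider the densities

$$
f_X=1+\tfrac s2(q-\beta e),\qquad f_Y=1-\tfrac s2(q+\beta e).\tag{11}
$$

These pairs are $O(s)$-close, and their pooled distribution function is $x+O(s)$. By (9), level $1-\tau_1$ gives $\Delta\ge s(2n+c)-O(s^2)$. We can thus choose $s\sim d/(2n+c)$ so that all three pairs belong to $\mathcal P_l$ for large $l$.

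If $\varsigma=1$, then $q[\tau]\ge2n-1>0$ on $[\tau_1,1-\tau_1]$, and $\int_0^\tau q$ is linear on each remaining interval. In that case $F_X\ge F_Y$ everywhere.

The same statements hold with $e$ and $u$ interchanged. The function $q'=g+e-u$ satisfies

$$
q'[1-\tau]-\beta u[1-\tau]=\varsigma\{q[\tau]-\beta e[\tau]\}.\tag{12}
$$

**Step 3: the reference law.** Under $\mathbb P_0$, let $X,Y,Z$ have densities $1+sg/2$, $1-sg/2$ and $1$. Suppose the rule selects rank $r$, and put $\hat\tau=r/(l+1)$.

Partition the outcomes according to the diagnosis, whether $\hat\tau\le1/2$, and the value of $b(\min(\hat\tau,1-\hat\tau))$. One of these eight events, say $B$, has $\mathbb P_0(B)\ge1/8$. By (12), it suffices to treat the case $\hat\tau\le1/2$ on $B$. Let $b$ be the value of $b(\hat\tau)$ on $B$.

Let $\mathbb P$ have training densities (11). If the diagnosis on $B$ is "diseased", take $\beta=b$ and $Z\sim f_X$. Otherwise take $\beta=-b$ and $Z\sim f_Y$. In both cases $B$ is an error under $\mathbb P$, and

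$$
\frac{\{F_Z(z)-z\}^2}{z(1-z)}=\frac{s^2}4\{q[z]-b\,e[z]\}^2 .\tag{13}
$$

**Step 4: the likelihood ratio.** The training densities differ from their reference densities by $s(u-e-\beta e)/2$ and $-s(u-e+\beta e)/2$. Taylor expansion and Chebyshev's inequality show that, up to $o_{\mathbb P_0}(ls^2)$, their log likelihood ratio is

$$
-\frac{nls^2}{8}\big(\|u-e-\beta e\|^2+\|u-e+\beta e\|^2\big)=-\frac{nls^2}{4}(2-2\rho+\beta^2)\ge-\frac{nc}{4}\,ls^2 .\tag{14}
$$

Given the training data and the randomization, the observed order statistic $z=Z_{(r)}$ has likelihood ratio

$$
f_Z(z)\Big\{\frac{F_Z(z)}z\Big\}^{r-1}\Big\{\frac{1-F_Z(z)}{1-z}\Big\}^{l-r}.\tag{15}
$$

Write $F_Z(z)-z=yz(1-z)$, where $y=O(s)$ uniformly in $z$. Under $\mathbb P_0$, the conditional law of $z$ is beta, with mean $\hat\tau$ and variance at most $1/(4l)$. Thus $r-1=(l-1)z+O_{\mathbb P_0}(\sqrt l)$, uniformly in $r$. The logarithm of (15) is therefore

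$$
\begin{aligned}
&(l-1)\big[z\log\{1+y(1-z)\}+(1-z)\log(1-yz)\big]+O_{\mathbb P_0}(s\sqrt l)\\
&\qquad=-\tfrac l2\,y^2z(1-z)+o_{\mathbb P_0}(ls^2).
\end{aligned}
$$

By (10), (13) and uniform continuity, on $B$ this is at least $-n^2ls^2/2-o_{\mathbb P_0}(ls^2)$. Adding (14) gives, on $B$,

$$
\Lambda\ge-\frac{n(2n+c)}4\,ls^2-o_{\mathbb P_0}(ls^2)=-\{E(c)+o_{\mathbb P_0}(1)\}\,ld^2 .
$$

Inequality (8) proves the lower bound with exponent $E(c)$. Taking $\varsigma=1$ and $\tau_1=\eta$ gives Theorem 3. Taking $\varsigma=-1$, and letting $\tau_1\uparrow1/2$ after $l\to\infty$, gives Theorem 1. ∎

## Appendix C. Proof of Theorem 4

**Part (a).** Use the transformation and notation of Appendix A, and fix a small $\varepsilon>0$. Outside an event of exponentially small probability, all processes $\xi$ are bounded by $\varepsilon$. Since $\delta_{(j,\tau)}$ is 2-Lipschitz in $\tau$, we then have $|\hat\delta_a-\delta_a|\le4\varepsilon$. For small $\varepsilon$ and large $l$, some candidate has $|\hat\delta_a|/\sigma_a\ge\Delta/2$. By Lemma 1, every selected marker has $|\hat\delta_a|/\sigma_a\ge\Delta/4$.

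For a healthy subject and a selected marker,

$$
\hat F_{Xj}(\hat\theta_a)=\tau+\hat\delta_a/2,\qquad |\hat F_{Xj}(\hat\theta_{Za})-\tau|\le2\varepsilon+1/l<|\hat\delta_a|/2 .
$$

So $\hat F_{Xj}(\hat\theta_{Za})-\hat F_{Xj}(\hat\theta_a)$ is nonzero, with sign opposite to $\hat\delta_a$. By monotonicity the same holds for $\hat F_j$, and hence $R_a<0$. The diseased case is symmetric.

**Part (b).** Let the quantiles agree at level $\tau_0$, with common value $x_0$. Let $D(\tau)$ be the population version of (1) divided by $\sqrt N$, and put $D_0=\max_TD<\infty$. Fix a small $\varepsilon>0$ and let $I=[x_0-\varepsilon,x_0+\varepsilon]$.

We modify the densities inside $I$, keeping them positive and continuous and preserving their masses on $I$. First perturb $f_X$ slightly, so that the two $\tau_0$-quantiles are distinct interior points of $I$. Then add to each density a symmetric triangular spike of height $H$ and half-width $H^{-2}$ at its $\tau_0$-quantile. Compensate by subtracting fixed continuous bumps, scaled to mass $1/(2H)$, on each side of that quantile.

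The second modification leaves the $\tau_0$-quantiles unchanged. It changes the Kullback–Leibler divergences from the original densities by $O(H^{-1}\log H)$, while the modified criterion $\tilde D(\tau_0)$ tends to infinity with $H$. We can therefore fix modified densities with divergences at most $\varepsilon$ and with $\tilde D(\tau_0)>D_0$. Moreover, $\tilde D=D$ outside an interval $T_0$ of length $O(\varepsilon)$ around $\tau_0$.

Under $\mathbb P_0$, draw the training data from these modified densities. The sample quantiles are uniformly consistent on $T$. The kernel estimates are uniformly consistent too: their bias vanishes by uniform continuity, and integration by parts bounds their random error by $O_{\mathbb P_0}(N^{-1/2}h^{-1})$. Hence, with probability tending to one, the selected level lies in $T_0$ and both training quantiles at that level lie within $C\varepsilon$ of $x_0$. The constant $C$ depends only on the original pair.

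One ordering of these two quantiles has probability at least $1/2$. Suppose the diseased quantile is the larger; the other case is symmetric. Multiply $f_X$ by constants $1+O(\varepsilon)$ on the two sides of $x_0+C\varepsilon$ to obtain a density whose quantiles at levels in $T_0$ all exceed $x_0+2C\varepsilon$. Draw $Z$ from this density under $\mathbb P_0$. The kernel rule then diagnoses disease with probability at least $1/2-o(1)$.

Let $\mathbb P$ be the original law with a healthy new subject. The law of large numbers gives $\Lambda\ge-O(\varepsilon)l$ with $\mathbb P_0$-probability tending to one. By (8), $\liminf l^{-1}\log\mathrm{err}\ge-O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
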